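# Finite-Time Model Inference under Unknown Noise Dependencies and Time-Varying Means

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the sample complexity of inferring a stable sparse linear system from one passively observed trajectory when the temporal structure of the noise is unknown. Every state has its own process noise and every sensor has its own observation noise. These channels are mutually uncorrelated and obey covariance and tail bounds, but each may be colored, nonstationary and of drifting mean. The network topology is unknown and may contain feedback loops. Under a controllability condition on the system matrix alone, we prove that $\Theta(\phi^{-2}\ln(n/\delta)+\phi^{-1}V)$ observations are necessary and sufficient to infer all entries of the $n\times n$ system matrix with accuracy $\phi$ and confidence $1-\delta$, where $V$ measures the quadratic variation of the means. The proposed procedure runs in polynomial time when the in-degree is bounded. The controllability condition holds for almost all weights on large strongly connected graphs of bounded degree, and with a dimension-free margin on rings, toroidal grids and graphs of large girth. When the noise covariances are identical across coordinates, a second procedure infers almost every stable matrix, without sparsity, at the optimal order in $\phi$, $\delta$ and $V$.

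**Index Terms**—Correlated samples, errors in variables, network inference, nonstationary noise, sample complexity.

## I. Introduction

A controller that operates in an unfamiliar environment must often rebuild its model from a single record of sensor readings. Little is then known about the noise. Disturbances persist, sensors have memory, and offsets drift. The difficulty is that the memory of the noise can be mistaken for the dynamics of the plant.

Mao, Hovakimyan, Voulgaris and Sha [1] studied finite-time inference from such a record. They cancel constant offsets by differencing the observations and then apply least squares. Their noise is independent over time, and they leave open the sample complexity when the process and observation noise have time-varying means and dependencies. We address that question. Earlier work falls into two groups.

*Inference under white noise* has a developed finite-time theory. Least squares is nearly optimal for stable systems whose state is observed exactly [2], [3], but observation noise makes it biased. Zhang et al. [4] remove the bias with a lagged observation as instrument, or with an estimate of the observation noise covariance. Sparse systems with white observation noise are treated in [5], [6]. These methods rely on the noise being uncorrelated with its own past.

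*Inference under colored noise* has mainly been studied for stationary networks. Wiener filtering recovers the topology up to extra links between nodes with a common child [7]. Doddi et al. [8] recover bidirectional networks from a number of samples logarithmic in the dimension. Both works observe the states exactly, and corrupted observations are known to create spurious links [9]. Shahrampour and Preciado [10] allow an unknown spectrum common to all nodes, but need grounding experiments for general directed networks.

The closest work is that of Dankers et al. [11]. They consistently identify a module of a network under sensor noise by combining a noise model with instruments taken from other sensors. We use their idea of taking instruments outside the regression. Their guarantee is asymptotic and requires stationarity, knowledge of the topology, a correctly parametrized noise model and a rank condition on the data. Our guarantee needs none of these.

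The contributions are as follows.

- We give a procedure that infers a sparse directed system from $O(\phi^{-2}\ln(n/\delta)+\phi^{-1}V)$ observations, uniformly over the temporal covariances of all $2n$ noise channels (Theorem 1). To our knowledge, this is the first finite-time guarantee for passive network inference with unknown coloring in both the process and the observation noise.
- We give a tuning-free procedure for almost every stable matrix when the noise covariances are identical across coordinates, as they are in [1] (Theorem 2).
- We prove a matching lower bound (Theorem 3). Its first term holds even with white process noise and perfect sensors. Hence unknown dependencies cost only a constant factor, while time-varying means add a term of order $V/\phi$.

Section II formulates the problem, and Section III presents the procedures. Section IV analyzes the processed data. Section V states the sample-complexity bounds, Section VI gives examples, and Section VII concludes.

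## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $j$th row of $A$ is $A_j$, the $i$th entry of a vector $v$ is $[v]_i$, and $e_j$ is the $j$th unit column vector. We set $[X,Y]=XY-YX$ and $X^\circ=X-\frac{\operatorname{tr}X}{n}I$.

Throughout, $z=e^{\mathrm i\omega}$. The symbol $\int g$ means $\frac1{2\pi}\int_{-\pi}^{\pi}g\,d\omega$, and $\|g\|_2^2=\int|g|^2$. A maximum over an empty set is zero.

If $l\ne i$ and $A_{il}\neq0$, then $l$ is a *parent* of $i$ and $i$ is a *child* of $l$. The nodes *remote* from a set $\mathbb J$ are those that are neither in $\mathbb J$ nor children of a node in $\mathbb J$:
$$\mathbb F_A(\mathbb J)=\{i\notin\mathbb J:\ A_{il}=0\text{ for all }l\in\mathbb J\}.$$

### B. Problem Formulation

The plant is
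$$\mathbf x(k+1)=A\mathbf x(k)+\mathbf a(k)+\mathbf f(k),\qquad \mathbf r(k)=\mathbf x(k)+\boldsymbol\mu(k)+\mathbf w(k).\tag{1}$$
Here $A\in\mathbb R^{n\times n}$ is unknown, $\mathbf a$ and $\boldsymbol\mu$ are unknown deterministic sequences, and the noises $\mathbf f$ and $\mathbf w$ have mean zero. Only $\mathbf r(0),\dots,\mathbf r(T)$ are observed.

For $0<\phi\le1$ and $0<\delta\le1/4$, an estimate $A_{\mathrm{if}}$ is *$(\phi,\delta)$-PAC* if
$$\mathbf P(\|A_{\mathrm{if}}-A\|_{\max}\le\phi)\ge1-\delta .$$
We have two objectives:

- **O1:** infer $A$ without a model of the temporal dependence of $\mathbf f$ or $\mathbf w$;
- **O2:** determine the order of the smallest $T$ for which a $(\phi,\delta)$-PAC estimate exists.

**Remark 1 (Differencing Is Not Enough).** Take $n=1$, $|A|<1$, and white Gaussian noises of variances $\sigma_{\mathrm p}^2$ and $\sigma_{\mathrm o}^2$. Least squares on all pairwise differences converges to $A\sigma_{\mathrm p}^2/(\sigma_{\mathrm p}^2+(1-A^2)\sigma_{\mathrm o}^2)$. On consecutive differences, it converges to $-1/2$ when $A=0$. The guarantee in [1] assumes that the differenced residual is conditionally centered, which fails in these examples. A different estimator is therefore needed.

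## III. Model Inference Procedures

### A. Observation Data Processor

As in [1], we start by differencing. For $\omega\neq0$, define
$$\mathbf R(\omega)=\frac{1}{\sqrt T\,(z-1)}\sum_{k=0}^{T-1}\big(\mathbf r(k+1)-\mathbf r(k)\big)z^{-k}.$$
Given an integer $N\ge2$, divide the frequencies into bands
$$\mathbb B_\ell=\{\omega:\ \ell\pi/N\le|\omega|<(\ell+1)\pi/N\},\qquad \ell=0,\dots,N-1.$$
Given $K\ge1$, let $\mathbb W$ be the set of weights $\theta(\omega)$ that vanish on $\mathbb B_0$ and equal a constant in $[1,K]$ on each other band. The processed data are the real matrices
$$\widehat M_m(\theta)=\int\theta\,z^m\,\mathbf R\mathbf R^*,\qquad m\in\mathbb Z .\tag{2}$$
They are linear in the $N-1$ values of $\theta$.

### B. Sparse Model Inference

Let $d$ bound the number of parents of each node, and put $s=d+1$. Suppose we have an estimate $B$ whose entries have error at most $\varepsilon$.

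A *candidate* for row $j$ is a triple $(\mathbb J,b,\theta)$, where $j\in\mathbb J$, $|\mathbb J|=s$, $b$ is a row vector supported on $\mathbb J$, and $\theta\in\mathbb W$. Its residual moments are the row vectors
$$\widehat c_m=e_j^\top\widehat M_{m+1}(\theta)-b\,\widehat M_m(\theta),\qquad 0\le m\le L.\tag{3}$$
Its loss is
$$\widehat{\mathcal L}(\mathbb J,b,\theta)=\max_{\substack{i\in\mathbb F_B(\mathbb J)\\1\le m\le L}}\big|[\widehat c_{m-1}]_i-\widehat c_mB_i^\top\big|\;+\;s\varepsilon\max_{\substack{l\notin\mathbb J\\1\le m\le L}}\big|[\widehat c_m]_l\big|.\tag{4}$$
For fixed $(\mathbb J,b)$, minimizing (4) over $\theta$ is a linear program.

**Algorithm 1.** Inputs: $\phi,d,h,K,L,N,\zeta$, specified in Section IV.

1. Set $B=0$ and $\varepsilon=h$.
2. If $\varepsilon\le\phi$, return $A_{\mathrm{if}}=B$.
3. For each $j$, minimize (4) over the candidates that satisfy $b_l\in B_{jl}+\zeta\varepsilon\mathbb Z$ and $|b_l-B_{jl}|\le\varepsilon$ for all $l\in\mathbb J$.
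4. Replace all rows of $B$ by the minimizing vectors $b$. Set to zero every entry of magnitude at most $\varepsilon/4$.
5. Halve $\varepsilon$ and go to Step 2.

**Remark 2 (Role of the Weight).** Sensors outside $\mathbb J$ share no observation noise with the residual. For the true row, some weight approximately whitens the process noise of node $j$, so the weighted residual is nearly uncorrelated with the past of those sensors. A wrong row lets the noise of a remote node leak into the residual, and no positive weight can hide that leak. The weight can therefore be optimized freely.

The second term of (4) locates the row while $B$ is still poor. The first term uses the residuals of remote rows as instruments. For the true row, its bias is the product of the whitening error and the error of $B$. This is why $L$ and $N$ need not grow as $\phi\to0$.

### C. Dense Model Inference

Take $N=2$ and $\theta=1$ on $\mathbb B_1$. Let $\mathbb X$ be the Euclidean space of pairs $(Y,X)$ of real traceless $n\times n$ matrices with $Y$ symmetric. Define the linear map
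$$\widehat{\mathcal T}(Y,X)=\Big([\widehat M_m,Y]-[\widehat M_{m+1},X^\top]-[\widehat M_{m-1},X]\Big)_{|m|\le n}.\tag{5}$$

**Algorithm 2.**

1. Find a unit vector $(Y,X)\in\mathbb X$ that minimizes $\|\widehat{\mathcal T}(Y,X)\|$.
2. Find $(\beta_1,\beta_2)$ that minimizes $\|Y-\beta_1(X^\top X)^\circ-\beta_2(X+X^\top)\|_{\mathrm F}$.
3. Return $A_{\mathrm{if}}=\beta_1X+\beta_2I$.

Commutator losses were used in [12] to recover undirected graphs from eigenspaces.

## IV. Sample Complexity

### A. Assumptions

**Definition 1 [13].** A random vector $\eta$ has the *convex concentration property* with constant $\kappa$ if every 1-Lipschitz convex function $g$ is integrable under its law and satisfies $\mathbf P(|g(\eta)-\mathbf Eg(\eta)|\ge t)\le2e^{-t^2/\kappa^2}$ for all $t>0$.

The noise *channels* are the vectors $f_i=([\mathbf f(k)]_i)_{0\le k<T}$ and $w_i=([\mathbf w(k)]_i)_{0\le k\le T}$. Let $\eta$ stack all channels together with $\mathbf x(0)-\mathbf E\mathbf x(0)$.

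**Assumption 1 (Noise).**

1. The $2n$ channels are mutually uncorrelated.
2. The vector $\eta$ has the convex concentration property with constant $\kappa$.
3. $\operatorname{Cov}(f_i)\succeq(2\kappa^2/K)I$ for every $i$.
4. $\sum_{k<T}[\mathbf E\mathbf r(k+1)-\mathbf E\mathbf r(k)]_i^2\le2\kappa^2V$ for every $i$.

For example, the channels may be independent and Gaussian, each with any covariance matrix of bounded spectral norm, provided the covariances of the $f_i$ are also bounded below. This family has on the order of $nT^2$ unknown parameters. Time-varying linear filters of independent bounded variables are allowed under the same kind of bounds.

**Assumption 2 (System).**

1. $\sum_{m\ge0}\|A^m\|\le h$.
2. Every node has at most $d<n$ parents.
3. There is $\lambda\in(0,1]$ such that, for every set $\mathbb J$ of $s$ nodes and every row vector $v$ with at most $2s$ nonzero entries,
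$$\max_{i\in\mathbb F_A(\mathbb J)}U_i(v)\ge\lambda\|v\|_{\max},\qquad U_i(v)=\Big(\sum_{m\ge0}[vA^m]_i^2\Big)^{1/2}.\tag{6}$$

Condition (6) says that every sparse combination of states is excited by the noise of some remote node. It does not involve the noise covariances.

**Remark 3 (Some Structure Is Necessary).** Suppose node $j$ has no parent, $\mathbf x(0)=0$ and $\mathbf a=0$. Replace $A_{jj}$ by any $a'\in(-1,1)$, and add $(A_{jj}-a')[\mathbf x(k)]_j$ to $[\mathbf f(k)]_j$. The trajectory is unchanged, and Assumption 1 still holds with other constants. Hence $A_{jj}$ cannot be inferred.

**Proposition 1.** Let Assumption 2-1) hold, let every node have at most $d$ parents and at most $d$ children, and put $D=(d+1)^2$.

1. Suppose every node is reachable from more than $D$ nodes, counting itself. Then (6) holds with some $\lambda>0$ for almost all stable choices of the edge weights and diagonal entries. This covers every such graph that is strongly connected and has $n>D$.
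2. Suppose that for every nonempty set $\mathbb I$ of at most $D$ nodes, some node outside $\mathbb I$ has exactly one child in $\mathbb I$. If all edge weights have magnitude at least $a$, then (6) holds with $\lambda=(a/(1+dh))^D$.

*Proof:* See Appendix B.

### B. Population Quantities

Both algorithms are invariant under a common rescaling of the data. In the analysis of the upper bounds we therefore take $2\kappa^2=1$. Integrating the tail in Definition 1 then gives $\operatorname{Cov}(\eta)\preceq I$. Define
$$p_i(\omega)=\frac1T\mathbf E\Big|\sum_{k<T}[\mathbf f(k)]_iz^{-k}\Big|^2,\qquad q_i(\omega)=\frac1T\mathbf E\Big|\sum_{k<T}[\mathbf w(k)]_iz^{-k}\Big|^2.$$
These functions are even and satisfy $1/K\le p_i\le1$ and $0\le q_i\le1$. They exist without stationarity, and we use no smoothness of them. Set
$$H=(zI-A)^{-1}=\sum_{m\ge1}A^{m-1}z^{-m},\qquad S=H\operatorname{diag}(p_i)H^*+\operatorname{diag}(q_i),$$
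and $M_m(\theta)=\int\theta z^mS$. Let $c_m$, $\mathcal L$ and $\mathcal T$ denote (3), (4) and (5) with $M$ in place of $\widehat M$. The error of the processed data is
$$\Delta=\max_{|m|\le L+1}\ \sup_{\theta\in\mathbb W}\|\widehat M_m(\theta)-M_m(\theta)\|_{\max}.$$
Algorithm 1 uses the parameters
$$L=\Big\lceil\frac{9\sqrt s\,K^2h^2}{\lambda}\Big\rceil,\quad \alpha=\frac{\lambda}{4K\sqrt L},\quad N=\Big\lceil\frac{320\,sLh^2}{\alpha}\Big\rceil,\quad \zeta=\frac{\alpha}{128\,s^2Kh^3}.\tag{7}$$
None of them depends on $n$, $T$, $\phi$, $\delta$ or $V$.

### C. Derived Estimates

**Proposition 2.** Let Assumptions 1 and 2-1) hold. For any integers $L\ge1$ and $N\ge2$, put $\tau=N+\ln(nL/\delta)$. If $T\ge\tau$, then with probability at least $1-\delta$,
$$\Delta\le\mathfrak c\,KN^2h^4\Big(\sqrt{\frac\tau T}+\frac VT\Big),$$
where $\mathfrak c$ is a universal constant.

*Proof:* See Appendix C.

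The next two lemmas assume Assumptions 1 and 2, the parameters (7), and the following property of the current estimate:
$$\|B-A\|_{\max}\le\varepsilon\le h,\qquad B_{il}=0\ \text{ whenever }A_{il}=0.\tag{8}$$

**Lemma 1 (Every Weight Rejects a Wrong Row).** Every candidate for row $j$ satisfies
$$\mathcal L(\mathbb J,b,\theta)\ge\alpha\|b-A_j\|_{\max}.$$

*Proof:* See Appendix D.

**Lemma 2 (Some Weight Accepts the True Row).** If $\mathbb J$ contains $j$ and its parents, then some $\theta^\star\in\mathbb W$ satisfies
$$\mathcal L(\mathbb J,A_j,\theta^\star)\le\alpha\varepsilon/16.$$

*Proof:* See Appendix E.

## V. Sample-Complexity Bounds

### A. Sample-Complexity Upper Bounds

**Theorem 1.** There is a number $\mathfrak C$, bounded by a universal polynomial in $(d,h,K,1/\lambda)$, with the following property. Let Assumptions 1 and 2 hold, and let
$$T\ge\mathfrak C\Big(\frac{\ln(n/\delta)}{\phi^2}+\frac V\phi\Big).\tag{9}$$
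Then, with probability at least $1-\delta$, Algorithm 1 with parameters (7) returns a matrix that satisfies $\|A_{\mathrm{if}}-A\|_{\max}\le\phi$ and vanishes wherever $A$ vanishes.

The algorithm solves at most $(3n/\zeta)^{d+1}\lceil\log_2(h/\phi)\rceil$ linear programs, each with $O(N)$ variables and $O(nL+N)$ constraints.

*Proof:* See Appendix F.

**Remark 4.** On the same event, the directed topology is recovered exactly if all edge weights exceed $\phi$ in magnitude. If every node also has at most $d$ children, then $\|A_{\mathrm{if}}-A\|\le(d+1)\phi$. Means with $V=O(\sqrt T)$ leave the rate $T^{-1/2}$ intact. For instance, every sensor bias may make $\sqrt T$ bounded jumps at unknown times.

**Definition 2.** A matrix $A$ is *regular* if

1. the only solutions in $\mathbb X$ of $[A,X]=0$ and $[A,Y]+[A^\top A,X]=0$ are the multiples of $((A^\top A)^\circ,A^\circ)$;
2. the matrices $I$, $A+A^\top$ and $A^\top A$ are linearly independent.

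**Theorem 2.** Let $n\ge2$.

1. All matrices outside a proper algebraic subset of $\mathbb R^{n\times n}$ are regular.
2. Let $A$ be regular with spectral radius less than one. Let Assumption 1 hold, and suppose that neither $\operatorname{Cov}(f_i)$ nor $\operatorname{Cov}(w_i)$ depends on $i$. Then Algorithm 2 is $(\phi,\delta)$-PAC whenever
$$T\ge\mathfrak C(A,K)\Big(\frac{\ln(1/\delta)}{\phi^2}+\frac V\phi\Big).$$
The constant depends only on $A$ and $K$, and is locally bounded in $A$.

*Proof:* See Appendix G.

By Remark 3, no such result holds for $n=1$.

### B. Sample-Complexity Lower Bound

**Theorem 3.** Let $A^{(0)}$ be any matrix. For $1\le j\le n$, obtain $A^{(j)}$ by adding $3\phi$ to one entry of row $j$ of $A^{(0)}$. Suppose all these matrices satisfy Assumption 2-1). Take $\mathbf x(0)=0$, $\mathbf a=0$, $\mathbf w=0$ and independent $\mathbf f(k)\sim\mathcal N(0,I)$, so that Assumption 1 applies with $\kappa^2=2$ and $K=4$.

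If an estimator is $(\phi,\delta)$-PAC for each $A^{(j)}$, $0\le j\le n$, and each $\boldsymbol\mu$ allowed by Assumption 1-4), then
$$T\ge\max\Big\{\frac{\ln(n/\delta)}{18h^2\phi^2},\ \frac{V}{12h^3\phi}\Big\}.$$

*Proof:* See Appendix H.

**Corollary 1.** Fix $d\ge1$, $h\ge2$, $K\ge4$ and $0<\lambda\le(4+8d)^{-(d+1)^2}$. For $n>(d+1)^2$, $\phi\le1/12$ and $V\ge0$, the minimax sample complexity under Assumptions 1 and 2 is
$$\Theta\Big(\frac{\ln(n/\delta)}{\phi^2}+\frac V\phi\Big).$$

*Proof:* Theorem 1 gives the upper bound. A directed ring with zero diagonal and weights in $[1/4,1/2]$ has $\sum_m\|A^m\|\le2$. Every nonempty proper set of its nodes contains a node whose parent lies outside the set, and that parent has only one child. By Proposition 1-2), the ring satisfies Assumption 2. Apply Theorem 3 to the ring with all weights $1/4$, perturbing its edge weights. ∎

## VI. Examples

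Besides directed rings, the following graphs satisfy the hypothesis of Proposition 1-2). For fixed $a$, $d$, $h$ and $K$, the constant in (9) is then independent of $n$. The weights need not be generic, so identical or symmetric weights are allowed.

*Toroidal grids.* Consider a bidirectional nearest-neighbor torus whose first side is longer than $2D$, and a nonempty set $\mathbb I$ of at most $D$ nodes. Some value of the first coordinate occurs in $\mathbb I$ and is followed by two values that do not. Take a node of $\mathbb I$ with that value and move one step in the first coordinate. The resulting node lies outside $\mathbb I$ and has exactly one child in $\mathbb I$.

*Graphs of large girth.* Suppose every node has at least two parents, and the underlying simple undirected graph has no cycle of length at most $2D$. Suppose the hypothesis failed for $\mathbb I$. Then the edges that end in $\mathbb I$ would form an undirected graph of minimum degree at least two, which contains a cycle. Every edge of this cycle meets $\mathbb I$, so its length is at most $2D$, a contradiction.

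## VII. Conclusion

A sparse stable system that satisfies (6) can be inferred from one trajectory without a model of the temporal dependence of its noise. The sample complexity has the same order as under white noise and perfect sensors, plus an unavoidable term $V/\phi$ for time-varying means. With identical noise covariances across coordinates, almost every stable matrix can be inferred at the parametric rate.

We have not optimized the polynomial in Theorem 1 or quantified the dependence on $n$ in Theorem 2. Two problems are also outside our results: 1) finite-time inference of dense matrices when the noise covariances differ across channels, and 2) inference of unstable systems.

## Appendix A: Auxiliary Lemmas

**Lemma 3 [13].** Let $\eta$ have mean zero and the convex concentration property with constant $\kappa$. There is a universal constant $\mathfrak c_0$ such that, for every square matrix $G$ and every $u>0$, with probability at least $1-2e^{-u}$,
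$$|\eta^\top G\eta-\mathbf E\,\eta^\top G\eta|\le\mathfrak c_0\kappa^2\big(\|G\|_{\mathrm F}\sqrt u+\|G\|u\big).$$

**Lemma 4.** Under Assumption 2-1), we have $h\ge1$, $\|A\|\le h$, $\|H\|\le h$, and
$$\sum_{m\ge0}(m+1)\|A^m\|\le h^2,\qquad\sum_{m\ge L}\|A^m\|\le h^2/L .$$

*Proof:* The first three claims are immediate. For the fourth, sum the inequality $(m+1)\|A^m\|\le\sum_{t=0}^m\|A^t\|\|A^{m-t}\|$ over $m$. The fifth follows from the fourth. ∎

## Appendix B: Proof of Proposition 1

At most $D$ nodes lie outside $\mathbb F=\mathbb F_A(\mathbb J)$. The first argument below is that of structural controllability [14]. The second is a quantitative form of zero forcing [15].

*Proof of Statement 1).* Every node is reachable from $\mathbb F$, so the graph has a spanning forest rooted in $\mathbb F$. Give its edges weight one and all other edges weight zero, and choose distinct diagonal entries.

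The resulting matrix is triangular after reordering. Its left eigenvector for $A_{ii}$ is supported on the path from the root to $i$. Along that path, the entry at a parent $l$ equals the entry at its child divided by $A_{ii}-A_{ll}$. The root entry is therefore nonzero. By the Hautus test, the system is controllable from $\mathbb F$.

Hence some maximal minor of the controllability matrix is a nonzero polynomial in the weights. For almost all stable weights, $v\mapsto\max_{i\in\mathbb F}U_i(v)$ is then a norm for each of the finitely many sets $\mathbb J$. This gives (6).

*Proof of Statement 2).* Start with $\mathbb I=\mathbb F^{\mathrm c}$. Choose $l\notin\mathbb I$ with exactly one child $i\in\mathbb I$. For every $m\ge0$,
$$A_{il}[vA^m]_i=[vA^{m+1}]_l-\sum_{i'\notin\mathbb I}A_{i'l}[vA^m]_{i'} .$$
The sum has at most $d$ nonzero coefficients. Taking $\ell_2$ norms in $m$ gives
$$U_i(v)\le\frac{1+dh}{a}\max_{i'\notin\mathbb I}U_{i'}(v).$$
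Remove $i$ from $\mathbb I$ and repeat. After at most $D$ steps,
$$\|v\|_{\max}\le\max_iU_i(v)\le\Big(\frac{1+dh}a\Big)^D\max_{i\in\mathbb F}U_i(v).\qquad∎$$

## Appendix C: Proof of Proposition 2

Let $\xi=\mathbf x-\mathbf E\mathbf x$ and $\tilde{\mathbf r}=\xi+\mathbf w$. The sequence $\xi$ is the convolution of $(A^m)_{m\ge0}$ with $(\xi(0),\mathbf f(0),\mathbf f(1),\dots)$. Hence the linear maps $\eta\mapsto\xi$ and $\eta\mapsto\tilde{\mathbf r}$ have norms at most $h$ and $2h$. Outside $\mathbb B_0$ we have $|z-1|\ge2/N$.

*Bias.* Write $\hat{\mathbf f}=T^{-1/2}\sum_{k<T}\mathbf f(k)z^{-k}$, and define $\hat{\mathbf w}$ in the same way. Summation by parts and (1) give
$$\tilde{\mathbf R}:=\mathbf R-\mathbf E\mathbf R=H\hat{\mathbf f}+\hat{\mathbf w}+\mathbf R_\partial,$$
where
$$\sqrt T\,\mathbf R_\partial=H\big(z\xi(0)-z^{1-T}\xi(T)\big)+\frac{z^{1-T}\tilde{\mathbf r}(T)-z\tilde{\mathbf r}(0)}{z-1}.$$
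By Assumption 1-1), the covariance of $H\hat{\mathbf f}+\hat{\mathbf w}$ is exactly $S$. Each entry of this vector has root mean square at most $2h$. Outside $\mathbb B_0$, each entry of $\mathbf R_\partial$ has root mean square at most $(2h^2+2Nh)/\sqrt T\le3Nh^2/\sqrt T$. The Cauchy–Schwarz inequality gives
$$\Big\|\int\theta z^m\,\mathbf E[\tilde{\mathbf R}\tilde{\mathbf R}^*]-M_m(\theta)\Big\|_{\max}\le\frac{15KN^2h^4}{\sqrt T}.\tag{10}$$

*Fluctuation.* Fix $\theta$, $m$, $i$ and $l$. Let $y_i=([\mathbf r(k+1)-\mathbf r(k)]_i)_{k<T}$. Then $y_i=\bar y_i+G_i\eta$, where $\bar y_i$ is deterministic, $\|\bar y_i\|^2\le V$ and $\|G_i\|\le4h$.

By (2), $[\widehat M_m(\theta)]_{il}=y_i^\top Wy_l/T$, where $W$ is a real $T\times T$ Toeplitz matrix with symbol $\theta z^m/|z-1|^2$. Parseval's identity gives $\|W\|\le KN^2/4$. The bilinear form has three parts.

- The deterministic part has magnitude at most $KN^2V/(4T)$.
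- The part linear in $\eta$ has a coefficient vector of norm at most $2KN^2h\sqrt V/T$. By Definition 1, with probability at least $1-2e^{-u}$ its magnitude is at most $2KN^2h\sqrt{Vu}/T\le KN^2h(V+u)/T$.
- The quadratic part has matrix $G_i^\top WG_l/T$, of rank at most $T$ and norm at most $4KN^2h^2/T$. Its mean is the $(i,l)$ entry of the integral in (10). By Lemma 3, with probability at least $1-2e^{-u}$ it deviates from that mean by at most $4\mathfrak c_0KN^2h^2(\sqrt{u/T}+u/T)$.

The error is linear in $\theta$, so its largest magnitude is attained at one of the $2^{N-1}$ vertices of $\mathbb W$. With $u=3\tau$, the total failure probability is at most $2^{N-1}(2L+3)n^2\cdot4e^{-u}\le\delta$. Adding the bounds and using $T\ge\tau$ proves the claim. ∎

## Appendix D: Proof of Lemma 1

For a candidate, put $\rho=ze_j^\top-b$, so that $c_m=\int\theta z^m\rho S$. For any real row vector $b'$, the row $\beta=ze_i^\top-b'$ satisfies
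$$[c_{m-1}]_i-c_mb'^\top=\int\theta z^m\rho S\beta^*.\tag{11}$$
If $\beta$ is supported outside $\mathbb J$, the observation noise drops out:
$$\rho S\beta^*=(\rho H)\operatorname{diag}(p_1,\dots,p_n)(\beta H)^*.\tag{12}$$

Let $v=A_j-b$ and $\gamma=\|v\|_{\max}$. We may assume $\gamma>0$. By (6), some $i\in\mathbb F_A(\mathbb J)$ has $U_i(v)\ge\lambda\gamma$. Take $\beta=ze_i^\top-A_i$. This row is supported outside $\mathbb J$, and
$$\beta H=e_i^\top,\qquad \rho H=e_j^\top+vH.$$
Since $i\neq j$, equations (11) and (12) give
$$g_m:=[c_{m-1}]_i-c_mA_i^\top=\int\theta p_i\,u\,z^m,$$
where $u=\sum_{m\ge1}u_mz^{-m}$ and $u_m=[vA^{m-1}]_i$.

Let $u_{\le L}=\sum_{m=1}^Lu_mz^{-m}$ and $u_{>L}=u-u_{\le L}$. Lemma 4 and (7) give
$$\|u\|_2\ge\lambda\gamma,\qquad\|u_{>L}\|_2\le\frac{\sqrt{2s}\,h^2\gamma}{L}\le\frac{\lambda\gamma}{6K^2}.\tag{13}$$
In particular, $u_{\le L}\neq0$.

We have $|u_{\le L}|^2\le L\|u_{\le L}\|_2^2$ pointwise, and $N\ge2L$. So the band $\mathbb B_0$ carries at most half of $\|u_{\le L}\|_2^2$. Outside that band, $1/K\le\theta p_i\le K$. Therefore
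$$\sum_{m=1}^Lu_mg_m=\int\theta p_i\,u\,\overline{u_{\le L}}\ \ge\ \frac{\|u_{\le L}\|_2^2}{2K}-K\|u_{\le L}\|_2\|u_{>L}\|_2 .$$
The left side is at most $\sqrt L\,\|u_{\le L}\|_2\max_{1\le m\le L}|g_m|$. Dividing by $\|u_{\le L}\|_2$ and using (13),
$$\sqrt L\max_{1\le m\le L}|g_m|\ \ge\ \frac{\|u\|_2}{2K}-\frac{3K}2\|u_{>L}\|_2\ \ge\ \frac{\lambda\gamma}{4K}.$$
Thus $\max_m|g_m|\ge\alpha\gamma$.

By (8), $i\in\mathbb F_B(\mathbb J)$. Also, $A_i-B_i$ has at most $s$ nonzero entries, all outside $\mathbb J$ and of magnitude at most $\varepsilon$. Hence
$$|g_m|\le\big|[c_{m-1}]_i-c_mB_i^\top\big|+s\varepsilon\max_{l\notin\mathbb J}|[c_m]_l|\le\mathcal L(\mathbb J,b,\theta).\qquad∎$$

## Appendix E: Proof of Lemma 2

On each band other than $\mathbb B_0$, let $\theta^\star$ be the reciprocal of the average of $p_j$ over that band. Set $\theta^\star=0$ on $\mathbb B_0$. Then $\theta^\star\in\mathbb W$.

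For an integer $k\ge1$, evenness gives $\int\theta^\star p_jz^k=\int(\theta^\star p_j-1)\cos k\omega$. The band $\mathbb B_0$ contributes at most $1/N$ in magnitude. On each other band, the nonnegative densities $\theta^\star p_j$ and $1$ both have mass $1/N$, and $\cos k\omega$ varies by at most $k\pi/N$. Consequently,
$$\Big|\int\theta^\star p_jz^k\Big|\le\frac{1+k\pi}N\le\frac{5k}N.$$
For any real row vector $v$ and $1\le m\le L$, Lemma 4 now yields
$$\Big|\int\theta^\star p_jz^m\,\overline{[vH]_j}\Big|\le\frac{5\|v\|}N\sum_{t\ge1}(m+t)\|A^{t-1}\|\le\frac{10Lh^2\|v\|}N.\tag{14}$$

For $b=A_j$ we have $\rho H=e_j^\top$. If $l\notin\mathbb J$, then $[\rho S]_l=p_j\overline{H_{lj}}$. By (14) with $v=e_l^\top$, the second term of the loss is at most $10sLh^2\varepsilon/N$.

If $i\in\mathbb F_B(\mathbb J)$, then $\beta=ze_i^\top-B_i$ is supported outside $\mathbb J$, and $[\beta H]_j=[(A_i-B_i)H]_j$. Apply (11), (12) and (14) with $v=A_i-B_i$, whose norm is at most $s\varepsilon$. The first term of the loss is then also at most $10sLh^2\varepsilon/N$. By (7), the sum is at most $\alpha\varepsilon/16$. ∎

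## Appendix F: Proof of Theorem 1

Since $L\le N$ and $\ln(n/\delta)\ge1$, we have $\tau\le3N\ln(n/\delta)$. Let $\mathfrak C$ be a sufficiently large universal multiple of $N(KN^2h^6s^2/\alpha)^2$. By (7), it is polynomially bounded. By (9) and Proposition 2, with probability at least $1-\delta$,
$$\Delta\le\frac{\alpha\phi}{256s^2h^2}.\tag{15}$$
The rest of the proof is deterministic on this event, so all iterations may use the same data.

We show that (8) is invariant. It holds initially. Assume that it holds with $\varepsilon>\phi$, and fix a row $j$. Then $\|B\|_{\max}\le2h$, and every vector $b$ searched in Step 3 has $\|b\|_{\max}\le3h$. The loss is a seminorm of $(c_0,\dots,c_L)$, bounded by $4sh\max_m\|c_m\|_{\max}$.

For every searched candidate, $\|\widehat c_m-c_m\|_{\max}\le4sh\Delta$. Hence (15) gives
$$|\widehat{\mathcal L}-\mathcal L|\le16s^2h^2\Delta\le\alpha\varepsilon/16.\tag{16}$$

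Choose a set $\mathbb J^\star$ of $s$ nodes that contains $j$ and its parents. The grid for $\mathbb J^\star$ contains a point $b^\star$ with $\|b^\star-A_j\|_{\max}\le\zeta\varepsilon$. Since $\|M_m(\theta)\|_{\max}\le2Kh^2$, replacing $A_j$ by $b^\star$ changes $\mathcal L$ by at most $8s^2Kh^3\zeta\varepsilon=\alpha\varepsilon/16$. Lemma 2 then gives $\mathcal L(\mathbb J^\star,b^\star,\theta^\star)\le\alpha\varepsilon/8$.

Let $(\mathbb J,b,\theta)$ be the minimizer found in Step 3. Lemma 1 and two applications of (16) give
$$\alpha\|b-A_j\|_{\max}\le\mathcal L(\mathbb J,b,\theta)\le\mathcal L(\mathbb J^\star,b^\star,\theta^\star)+\frac{\alpha\varepsilon}8\le\frac{\alpha\varepsilon}4 .$$
Step 4 therefore deletes every entry at which $A$ vanishes, and leaves an error of at most $\varepsilon/2$. Thus (8) holds with $\varepsilon/2$.

The algorithm stops after $\lceil\log_2(h/\phi)\rceil$ iterations, and (8) is then the claimed guarantee. Each iteration considers at most $n^{d+1}$ pairs $(j,\mathbb J)$, with at most $(3/\zeta)^{d+1}$ grid points for each. ∎

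## Appendix G: Proof of Theorem 2

*Proof of Statement 1).* The pair $((A^\top A)^\circ,A^\circ)$ always solves the equations in Definition 2-1), and it is nonzero under Definition 2-2). Regularity therefore amounts to lower bounds on the ranks of two matrices whose entries are polynomials in $A$. It suffices to find one regular matrix.

Take the shift $A=\sum_{i<n}e_{i+1}e_i^\top$. Then $A^\top A=I-e_ne_n^\top$, so Definition 2-2) holds. A traceless matrix that commutes with $A$ has the form $X=\sum_{k=1}^{n-1}x_kA^k$. After subtracting a multiple of the known solution, we may assume $x_1=0$. Since $Xe_n=0$, the second equation becomes
$$[A,Y]=e_ne_n^\top X.$$

The right side is strictly lower triangular. The $(i,l)$ entry of the left side is $Y_{i-1,l}-Y_{i,l+1}$, where entries out of range are zero. Induction on $i$ shows that the strict upper triangle of $Y$ vanishes. By symmetry, $Y$ is diagonal.

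The left side is now supported on the first subdiagonal, where the right side vanishes because $x_1=0$. So both sides vanish. It follows that $X=0$ and that $Y$ is a traceless multiple of $I$, hence zero.

*Proof of Statement 2).* Here $S=pHH^*+qI$ for scalar functions $p\ge1/K$ and $q$. For $(Y,X)\in\mathbb X$, put
$$P=Y-zX^\top-z^{-1}X,\qquad \chi=\det(zI-A),\qquad Z=|\chi|^2[HH^*,P].$$
By the adjugate formula, $Z=\sum_{|m|\le n}Z_mz^m$ with real matrices $Z_m$.

The function $Z$ vanishes identically exactly when $P$ commutes, for all $\omega$, with
$$(HH^*)^{-1}=I+A^\top A-zA^\top-z^{-1}A.$$
This holds on the line $\mathbb L=\mathbb R\cdot((A^\top A)^\circ,A^\circ)$. Conversely, the coefficients of $z^{-2}$ and $z^{-1}$ in that commutator give the equations of Definition 2-1). So the linear map $(Y,X)\mapsto Z$, which does not depend on the noise, has kernel $\mathbb L$.

The $m$th component of $\mathcal T(Y,X)$ is $\mathcal T_m=\int\theta z^m[S,P]$, and $[S,P]=pZ/|\chi|^2$. Since $|\chi|\le2^n$,
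$$\sum_{|m|\le n}\operatorname{tr}(Z_m^\top\mathcal T_{-m})=\int\frac{\theta p}{|\chi|^2}\|Z\|_{\mathrm F}^2\ \ge\ \frac1{4^nK}\int\theta\|Z\|_{\mathrm F}^2 .$$
A nonzero trigonometric polynomial cannot vanish on $\mathbb B_1$. By equivalence of norms, the last integral is at least a positive multiple, depending only on $n$, of $\sum_m\|Z_m\|_{\mathrm F}^2$. The Cauchy–Schwarz inequality then gives
$$\|\mathcal T(Y,X)\|\ge\nu\operatorname{dist}((Y,X),\mathbb L),\tag{17}$$
where $\nu>0$ depends only on $A$ and $K$. Moreover, $\mathcal T$ vanishes on $\mathbb L$.

Comparing the unit vector found in Step 1 with a unit vector of $\mathbb L$ gives $\|\mathcal T(Y,X)\|\le2\|\widehat{\mathcal T}-\mathcal T\|$. By (17), it lies within $O(\Delta)$ of one of the two unit vectors of $\mathbb L$, where $\Delta$ is taken with $L=n$ and $N=2$.

At either of those unit vectors, $(Y,X)=\beta_1^{-1}((A^\top A)^\circ,A^\circ)$ for some $\beta_1\ne0$. With $\beta_2=\operatorname{tr}(A)/n$, we have
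$$A=\beta_1X+\beta_2I,\qquad Y=\beta_1(X^\top X)^\circ+\beta_2(X+X^\top).$$
The two regressors in Step 2 are linearly independent by Definition 2-2). So Steps 2 and 3 define a map that is smooth near both unit vectors and takes the value $A$ at each.

Hence there is $\mathfrak C'=\mathfrak C'(A,K)$ such that $\|A_{\mathrm{if}}-A\|\le\mathfrak C'\Delta$ whenever $\Delta\le1/\mathfrak C'$. The relevant singular values are continuous in $A$, so $\mathfrak C'$ can be chosen locally bounded. The same is true of $h$. Proposition 2 completes the proof. ∎

## Appendix H: Proof of Theorem 3

The events $\Omega_j=\{\|A_{\mathrm{if}}-A^{(j)}\|_{\max}\le\phi\}$, $0\le j\le n$, are disjoint.

*First Term.* Take $\boldsymbol\mu=0$, and let $\mathbf P_j$ be the law under $A^{(j)}$. Since $\mathbf P_0(\Omega_0)\ge1-\delta$, some $j\ge1$ has $\mathbf P_0(\Omega_j)\le\delta/n$. Also $\mathbf P_j(\Omega_j)\ge1-\delta$. The data-processing inequality gives
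$$\mathrm{KL}(\mathbf P_j\|\mathbf P_0)\ge(1-\delta)\ln(n/\delta)-\ln2\ge\tfrac14\ln(n/\delta).$$
Every state coordinate has variance at most $h^2$. By the chain rule,
$$\mathrm{KL}(\mathbf P_j\|\mathbf P_0)=\tfrac12\sum_{k<T}\mathbf E_j\|(A^{(j)}-A^{(0)})\mathbf x(k)\|^2\le\tfrac92\phi^2h^2T.$$
These two inequalities give the first bound.

*Second Term.* Assume $V>0$. We hide a change of covariance in a random mean, a device familiar from variance estimation [16].

For $j\in\{0,1\}$, the vector $(\mathbf x(1),\dots,\mathbf x(T))$ has covariance $\Sigma_j=G_jG_j^\top$. Here $G_j=(I-\mathcal Z\otimes A^{(j)})^{-1}$, $\mathcal Z$ is the $T\times T$ lower shift, and $\|G_j\|\le h$. The matrix
$$G_1-G_0=G_1\big(\mathcal Z\otimes(A^{(1)}-A^{(0)})\big)G_0$$
has nuclear norm at most $3\phi h^2T$. Hence $\Sigma_1-\Sigma_0=\Sigma_+-\Sigma_-$ with $\Sigma_\pm\succeq0$ and
$$\operatorname{tr}\Sigma_++\operatorname{tr}\Sigma_-\le6\phi h^3T .$$

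Set $\boldsymbol\mu(0)=0$. Independently of the noise, draw $(\boldsymbol\mu(1),\dots,\boldsymbol\mu(T))$ from $\mathcal N(0,\Sigma_+)$ under $A^{(0)}$, and from $\mathcal N(0,\Sigma_-)$ under $A^{(1)}$. In both cases the observations have the same law $\mathbf Q$.

The sum in Assumption 1-4) is at most $4\sum_k\|\boldsymbol\mu(k)\|^2$, and its allowed value is $4V$. By Markov's inequality, the two probabilities of violating that assumption add up to at most $6\phi h^3T/V$. Conditioning on $\boldsymbol\mu$ and using the PAC property,
$$1\ge\mathbf Q(\Omega_0)+\mathbf Q(\Omega_1)\ge2-2\delta-\frac{6\phi h^3T}V.$$
Since $\delta\le1/4$, this gives $T\ge V/(12h^3\phi)$. ∎

## References

[1] Y. Mao, N. Hovakimyan, P. Voulgaris, and L. Sha, "Finite-time model inference from a single noisy trajectory," arXiv:2010.06616, 2020.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

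[3] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[4] Y. Zhang, X. Zhang, J. Liu, and N. Li, "Error-in-variables methods for efficient system identification with finite-sample guarantees," arXiv:2504.09057, 2025.

[5] X. Lyu, J. Kang, and L. Li, "Statistical inference for high-dimensional vector autoregression with measurement error," arXiv:2009.08011, 2020.

[6] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327, 2021.

[7] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Autom. Control*, 2012.

[8] H. Doddi, D. Deka, S. Talukdar, and M. Salapaka, "Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs," *AISTATS*, 2022.

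[9] V. R. Subramanian, A. Lamperski, and M. V. Salapaka, "Network structure identification from corrupt data streams," *IEEE Trans. Autom. Control*, 2021.

[10] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," *IEEE Trans. Autom. Control*, 2015.

[11] A. Dankers, P. M. J. Van den Hof, X. Bombois, and P. S. C. Heuberger, "Errors-in-variables identification in dynamic networks: Consistency results for an instrumental variable approach," *Automatica*, vol. 62, pp. 39–50, 2015.

[12] Y. De Castro, T. Espinasse, and P. Rochet, "Reconstructing undirected graphs from eigenspaces," *J. Mach. Learn. Res.*, 2017.

[13] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electron. Commun. Probab.*, 2015.

[14] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, 1974.

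[15] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, 2014.

[16] L. Wang, L. D. Brown, T. T. Cai, and M. Levine, "Effect of mean on variance function estimation in nonparametric regression," *Ann. Statist.*, 2008.
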